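# Channels and Partitions: A Classification of Structure Sensitive Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sattath proposed to express the structure of an alphabet as a measure on its partitions, because theorems of information theory survive when entropy is averaged over those partitions. Which other notions of structure have this property? We answer this for finite alphabets and linear information inequalities. Let $F$ be any function of distributions that vanishes on point masses and is conditioned by averaging. Then a) $F$ obeys all unconditional inequalities if and only if it is the mutual information across a fixed channel, and b) $F$ also obeys all inequalities with conditional independence hypotheses if and only if it is one of Sattath's entropies, of total mass at most 1. The proof of a) recovers Boolean operations, and a method of types, from a mere limit of entropy vectors. It has a second consequence. For every finite source, the single-letter bounds of the "less noisy" and hypercontractive kinds follow from unconditional information inequalities, with constants arbitrarily close to the sharp ones.

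# Introduction

Sattath (1) asked how the structure of an alphabet must be expressed if information theory (IT) is to apply to it. His proposal is a measure $\hat S$ on the partitions of the alphabet, with entropy

$$H_S(P)=\sum_s \hat S(s)\,H(P^s),$$

where $P^s$ is the distribution induced on the blocks of $s$. He showed that many theorems of IT survive this replacement. He left open whether other ways of expressing structure would do as well ((1), section 2.8).

We start from an arbitrary function $F$ and require only that the theorems survive. There are two answers, depending on which theorems are meant.

| Theorems required to survive | Structures that pass | Theorem |
|---|---|---|
| Unconditional linear inequalities | Channels | 1.2.2 |
| Also those with conditional independence hypotheses | Measures on partitions | 1.2.3 |

The first row is the harder one. No description of all unconditional inequalities is known, and no finite list suffices even for four variables (5). Obeying them means only that certain vectors are limits of entropy vectors of unknown random variables. Those variables need not be blocks of letters, and they satisfy each relation only up to a small fraction of their entropy. The usual passage to a single letter is therefore unavailable.

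Part 1 states the classification and proves its easy halves. Part 2 rebuilds addition, multiplication and empirical distributions from entropies alone. Part 3 uses them to extract a channel. It also shows that two standard families of single-letter bounds follow from unconditional inequalities (Theorem 3.3.1). The second row is completed in the Appendix.

The usual axiomatizations single out Shannon's quantities from a short list of identities, see (18). Here all inequalities are imposed, and the outcome is a class of structures. The closest precedent for Theorem 3.3.1 is (9), see also (6). There, auxiliary variables and information inequalities show that an indecomposable pair has no common information, with constants that are not claimed to be sharp. Groups have been recovered from exact conditional independence (11), and a Desargues-type theorem is known for limits of entropy vectors (12). Other borrowed ideas are credited where they are used.

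# Part 1 – The classification

Logarithms are to base 2. Random variables take finitely many values unless stated otherwise.

## Section 1.1 Basic definitions and notation

**Definition 1.1.1.** (candidate entropy): A *candidate entropy* on a finite alphabet $A$ is a real function $F$ of distributions on $A$ that vanishes on point masses. For $X$ with values in $A$, put

$$F(X|U)=\sum_u \Pr(U=u)\,F(P_{X|U=u}).$$

Given jointly distributed $X,U_1,\dots,U_k$, the *profile* of $F$ is the following function on subsets of $\{Y,U_1,\dots,U_k\}$:

$$h(U_I)=H(U_I),\qquad h(Y,U_I)=H(U_I)+F(X|U_I).$$

The symbol $Y$ stands for $X$ as seen through the structure. For a normalized $H_S$, this is the joint entropy of (1) when the $U_i$ carry the traditional structure.

**Definition 1.1.2.** (inequalities): An *unconditional inequality* is a linear inequality $\sum_I c_IH(Z_I)\ge0$ valid for all random variables $Z_0,\dots,Z_k$. A *conditional inequality* is one that is valid whenever a given finite list, possibly empty, of quantities $I(Z_I;Z_J|Z_K)$ vanishes. The index sets may overlap, so functional dependence is included. $F$ *obeys* an inequality if every profile of $F$ that satisfies the hypotheses satisfies the conclusion.

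## Section 1.2 The two classes of structures

**Definition 1.2.1.** A *channel entropy* is a function $P\mapsto I(P,W)$, the mutual information across a fixed channel $W$ from $A$ to any measurable space. A *partition entropy* is a function $H_S$ where $\hat S$ has total mass at most 1. Any missing mass is assigned to the partition with one block.

**Theorem 1.2.2.** A candidate entropy obeys all unconditional inequalities if and only if it is a channel entropy.

**Theorem 1.2.3.** A candidate entropy obeys all conditional inequalities if and only if it is a partition entropy.

## Section 1.3 Tools, and the easy halves

**Definition 1.3.1.** (systems): A *system* is a countable set of *points*, with a function $h$ on its finite subsets that satisfies all unconditional inequalities. Finite tuples of points are also called points. Conditional entropy, mutual information and independence are defined from $h$ by the usual formulas. We write $p\le q$, and say that $q$ *determines* $p$, if $h(p|q)=0$. We write $p\equiv q$ if each determines the other.

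The closure of the set of entropy vectors is a convex cone (2), so finite systems are exactly the limits of entropy vectors. Systems are closed under pointwise limits, nonnegative combinations and conditioning on a point. Note that $p\le q$ and $h(p)\ge h(q)$ imply $p\equiv q$.

We use two published extension results.

**Copy lemma** (3), (4). Let $E$ be a finite system and $B\subseteq C\subseteq E$. Some extension contains a copy $C'$ of $C$ that shares the points of $B$, has the same entropies as $C$, and satisfies $I(C';E|B)=0$.

**Ahlswede–Körner (AK) lemma** (6), (7). Given points $a_1,\dots,a_k,y$, some extension contains a point $w\le(a_1,\dots,a_k)$ with $h(a_I|w)=h(a_I|y)$ for all $I$.

In both lemmas the new entropies are bounded in terms of the old ones. The lemmas therefore pass from entropy vectors to their limits, and the AK lemma passes to countable systems by a diagonal limit.

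**Proof of "if" in 1.2.2**: Let $T$ be the output of a finite channel with input $X$. Apply the AK lemma to $X,U_1,\dots,U_k$ with $y=T$. Then $h(w)=I(X;T)$, and

$$h(w,U_I)=I(X;T)+H(U_I|T)=H(U_I)+I(X;T|U_I).$$

So the profile is a system. For a general channel, the profile is a limit of the profiles of finite quantizations of the output. ∎

**Proof of "if" in 1.2.3**: The profile is the $\hat S$-average of the entropy vectors of $(s(X),U_1,\dots,U_k)$. A conditional mutual information that vanishes on average vanishes for each $s$ of positive mass. The conclusion then holds for each such $s$, and hence on average. ∎

**Lemma 1.3.2.** A candidate entropy that obeys all unconditional inequalities is continuous.

**Proof**: The inequalities $I(Y;U)\ge0$ and $I(X;U|Y)\ge0$ say that $F$ and $H-F$ are concave. A finite concave function on a simplex is lower semicontinuous ((17), Theorem 10.2), and $H$ is continuous. ∎

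# Part 2 – Recovering Boolean operations from entropies

The copy lemma produces several variables, each of which can be combined with auxiliary fair bits. It does not say how to combine them with one another. Part 2 shows that this can always be done. Throughout, $+$ on bits is addition modulo 2.

## Section 2.1 Diagrams and masks

**Definition 2.1.1.** (diagrams): Let $z_1,z_2,\dots$ be independent fair bits, independent of a random variable $X$. A *diagram of $X$* in a system is a family of points $[f]$, one for each $\{0,1\}$-valued function $f$ of $X$ and finitely many bits. These points must have the same joint entropies as the random variables $f$.

For a function $U$ with finitely many values, $U$ also denotes the tuple of all $[f]$ with $f$ a function of $U$. Let $B_n$ be the ring of Boolean functions of finitely many of $z_{n+1},z_{n+2},\dots$. The points $[g]$, $g\in B_0$, form the *supply*.

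**Theorem 2.1.2.** (amalgamation): Suppose a system contains finitely many diagrams with a common supply. Suppose a point $\Theta$ determines their source variables and is independent of the supply. Put $p_n=(\Theta,z_1,\dots,z_n)$. Then there are a Boolean ring $\mathbb B$ with unit and, in an extension of the system, a point $|\xi|$ for each $\xi\in\mathbb B$, such that:

1. Both $|\xi+\eta|$ and $|\xi\eta|$ are determined by $(|\xi|,|\eta|)$.
2. $h(|\xi|)\le1$, and $|\xi|\le p_n$ for some $n$.
3. Each diagram gives a unital ring homomorphism $f\mapsto\hat f$ into $\mathbb B$, with $|\hat f|\equiv[f]$. The element $\hat f$ depends only on the points $[fg+z_l]$ with $g\in B_0$ and $l\ge1$.

The source variables may depend on one another in any way. The proof ends in section 2.3.

Applying the AK lemma countably many times, we may assume that the system already contains a point $w$ for every instance of that lemma. An index is *fresh* if it exceeds every index used so far, and exceeds some $n$ for which $p_n$ determines all points under discussion.

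**Lemma 2.1.3.** (masks): Let $s$ be a tuple of $k$ points, each of entropy at most 1. Suppose $(p,s)$ determines $k$ of the bits, and those bits are jointly independent of $p$. Then $h(s)=k$ and $s$ is independent of $p$. Consequently, if $q,q'\le p$ and $q\le(q',s)$, then $q\le q'$.

**Proof**: We have $k\ge h(s)\ge h(s|p)\ge k$. Independence gives $h(q|q')=h(q|q',s)$. ∎

The last step is called *deleting* $s$. In every use, $p$ consists of $\Theta$ and finitely many bits other than the $k$ bits in question.

**Lemma 2.1.4.** (common part, cf. (10)): Suppose $h(q'|p)$, $h(q'|q)$ and $h(q|q')$ are at most $k$, while $h(q'|p,q)$ and $h(q|p,q')$ are at least $k$. Then there is a point $w$ with $w\le p$, $w\le q$ and $I(p;q|w)=0$. In particular, $h(w)=I(p;q)$.

**Proof**: The hypotheses give $I(q;q'|p)=I(p;q'|q)=I(p;q|q')=0$. Apply the AK lemma to $p,q$ with $y=q'$. Then

$$h(w)=I(p,q;q')=I(p;q')=I(p;w),$$

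so $w\le p$. Likewise $w\le q$. Finally, $I(p;q|w)=I(p;q|q')=0$. ∎

## Section 2.2 Addition

As in Weil's group chunk construction (21), an element is described by its generic translates. The reader may think of $x^l$ below as $x+z_l$.

**Definition 2.2.1.** (vectors): A *vector* $x$ is a sequence of points $(x^l)_{l>n}$, for some $n$, such that for distinct $l,m>n$:

- (V1) $h(x^l)\le1$ and $(p_n,x^l)\equiv(p_n,z_l)$.
- (V2) $x^m\le(x^l,[z_l+z_m])$.

Two vectors are identified if $x^l\equiv y^l$ for all large $l$. A function $f$ in one of the diagrams gives the vector $([f+z_l])_l$, also denoted by $f$.

**Lemma 2.2.2.** (value): There is a point $|x|\le p_n$, unique up to $\equiv$, such that for every $l>n$ any two of $|x|,x^l,z_l$ determine the third. Its entropy is at most 1.

**Proof**: Apply 2.1.4 with $p=p_n$, $q=(x^l,z_l)$, $q'=(x^m,z_m)$ and $k=1$. Call the result $|x|$. Then $(|x|,z_l)\le q$, and both sides have entropy $h(|x|)+1$. So they are equivalent, and $h(|x|)\le1$ because $h(q)\le2$.

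For any $m>n$ other than $l$, (V2) gives $(x^m,z_l,z_m)\equiv(|x|,z_l,z_m)$, and we delete $z_l$. For every $m>n$ the point $x^m$ is a mask, so $(|x|,x^m)$ also has entropy $h(|x|)+1$. It is therefore equivalent to $(|x|,z_m)$. Uniqueness follows by deleting $z_l$. ∎

The next lemma produces both sums and products. It extracts a value from a masked description of it, provided the description can be re-masked.

**Lemma 2.2.3.** (unmasking): Let $x,y$ satisfy (V1) and (V2) with the same $n$, and let $a,b,a',b'>n$ be distinct. Let $t,t'$ be vectors with $|t|\le(p_n,z_a,z_b)$ and $|t'|\le(p_n,z_{a'},z_{b'})$. Put

$$q_c=(x^a,y^b,t^c),\qquad q'_c=(x^{a'},y^{b'},t'^c),\qquad s=([z_a+z_{a'}],[z_b+z_{b'}]).$$

Suppose $(q_c,s)\equiv(q'_c,s)$ for all large $c$. Then there is a vector $w$ with $|w|\le p_n$ and $w^c\le q_c$ for all large $c$.

**Proof**: Put $p=(p_n,z_c)$. Given $p$, the points $q_c$ and $q'_c$ are equivalent to $(z_a,z_b)$ and $(z_{a'},z_{b'})$ respectively. Since $h(s)=2$, Lemma 2.1.4 applies with $k=2$. Call the result $w^c$.

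By 2.1.3, $q_c$ has entropy 3 and is independent of $p_n$. So $h(w^c)=3-2=1$, and $w^c$ is independent of $p_n$. Since $w^c\le(p_n,z_c)$, we get $(p_n,w^c)\equiv(p_n,z_c)$. This gives (V1).

Let $s_0=[z_c+z_d]$. Both $(p,s_0)$ and $(q_c,s_0)$ determine $w^d$. Since $s_0$ is independent of $(p,q_c)$, we have $I(p;q_c|w^c,s_0)=0$. Hence $w^d\le(w^c,s_0)$, which is (V2).

Finally, $|w|\le(w^c,z_c)\le(p_n,z_c)$, and we delete $z_c$. ∎

**Theorem 2.2.4.** The vectors form an abelian group with $x+x=0$. Moreover:

1. If $p$ is determined by some $p_n$, then $|u+v|\le p$ if and only if $u^c\le(v^c,p)$ for all large $c$. In particular, $|u+v|\le(|u|,|v|)$.
2. In each diagram, the map from functions to vectors is additive, and $|f|\equiv[f]$.
3. If $h(|x|)=0$ then $x=0$. Also $|x+z_a|\equiv x^a$ for $a>n$, with $n$ as in 2.2.1.

**Proof**: Call a tuple $(x_1,\dots,x_k)$ *null* if, for all large distinct $l_1,\dots,l_k$,

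$$[z_{l_1}+\dots+z_{l_k}]\le(x_1^{l_1},\dots,x_k^{l_k}).$$

Null tuples are closed under permutation and concatenation. They have three more properties.

*A pair $(x,y)$ is null exactly when $x=y$.* By (V2) and an entropy count, $(x^l,x^m)\equiv(x^l,[z_l+z_m])$. So $(x,x)$ is null. If $(x,y)$ is null, the same count gives $(x^l,y^m)\equiv(x^l,x^m)$, and we delete $x^l$.

*Removing two equal entries $w,w$ leaves a null tuple.* Indeed, $(w^a,w^b)$ determines $[z_a+z_b]$. This cancels those two bits from the sum, and then $(w^a,w^b)$ is deleted.

*For all $x,y$, some triple $(x,y,w)$ is null.* Apply 2.2.3 with $t=z_a+z_b$ and $t'=z_{a'}+z_{b'}$. The tuple $(x^a,y^b,w^c)$ is determined by $q_c$ and has entropy 3. It therefore determines $[z_a+z_b+z_c]$. To replace $a,b$ by other large indices $l,m$, adjoin $([z_a+z_l],[z_b+z_m])$, use (V2), and delete this pair.

Thus the null tuples form a subspace of the free $\mathbb F_2$-space on the vectors, and each coset contains exactly one vector. This defines the group.

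For 1, put $d=u+v$. Nullity and an entropy count give

$$u^c\le(v^a,d^b,[z_a+z_b+z_c])\le(v^c,|d|,[z_a+z_c],z_b).$$

Deleting the last two entries proves one direction. Conversely, suppose $u^a\le(v^a,p)$ for large $a$. Then

$$d^c\le(u^a,v^b,[z_a+z_b+z_c])\le(p,z_c,v^b,[z_a+z_b]).$$

Deleting the last two entries gives $|d|\le(p,z_c)$, and we delete $z_c$. The special case follows from $u^c\le(|u|,z_c)\le(|u|,|v|,v^c)$.

For 2, the triple $(f,g,f+g)$ is null, and $[f]$ has the properties in 2.2.2.

For 3, $h(|x|)=0$ gives $x^l\equiv z_l$, so $x$ is the vector of the zero function. By 1 and (V2), $|x+z_a|\le x^a$. By 2.1.3, $|x+z_a|$ has entropy 1. ∎

From now on, a vector appearing in a relation $\le$ stands for its value. If $a$ is fresh, then $v+z_a$ is a mask and can be deleted.

## Section 2.3 Multiplication

We now record, together with an element, its products with the supply.

**Definition 2.3.1.** (multipliers): A *multiplier* is an additive map $\xi$ from some $B_n$ to the vectors such that, for all $g,g',k\in B_n$,

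$$\xi(gg')+kg'\le(\xi(g)+k,\ g').\tag*{[1]}$$

Multipliers that agree on some $B_m$ are identified. The *value* of $\xi$ is $\xi(1)$. For $g\in B_n$, the formula $\xi_g(g')=\xi(gg')$ defines another multiplier on $B_n$. A function $f$ in a diagram gives the multiplier $\hat f(g)=fg$ on $B_0$.

**Lemma 2.3.2.** The sum of two multipliers on $B_n$ is a multiplier on $B_n$.

**Proof**: Let $a$ be fresh. Add [1] for $\xi$, with $k+z_a$ in place of $k$, to [1] for $\eta$, with $z_a$ in place of $k$. This gives

$$(\xi+\eta)(gg')+kg'\le\big((\xi+\eta)(g)+k,\ g',\ \eta(g)+z_a\big).$$

Delete the last entry. ∎

The product is obtained from the identity behind Beaver's multiplication protocol (13):

$$xy+(xk'+yk+kk')=(x+k)(y+k').$$

The parenthesis on the left is already available, and the right side should be determined by the masked inputs.

**Lemma 2.3.3.** (product): Let $\xi,\eta$ be multipliers on $B_n$ with values $x,y$. Put $t(k,k')=\xi(k')+\eta(k)+kk'$. There is a vector $w=\beta(\xi,\eta)$ such that

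$$w+t(k,k')\le(x+k,\ y+k')\qquad\text{for all }k,k'\in B_n.\tag*{[2]}$$

It is the only vector satisfying [2] for fresh pairs $(z_a,z_b)$. The map $\beta$ is symmetric and biadditive. Also $\beta(\xi,\eta)\le(x,y)$, and $\beta(\xi,\hat k)=\xi(k)$ for $k\in B_n$.

**Proof**: By [1],

$$t(k+s,k'+s')+t(k,k')=(\xi(s')+ks')+(\eta(s)+k's)+ss'\le(x+k,y+k',s,s').\tag*{[3]}$$

Choose $m\ge n$ for which $x,y$ satisfy (V1) and (V2). By [3] and 2.2.4, Lemma 2.2.3 applies to $t(z_a,z_b)$ and $t(z_{a'},z_{b'})$, with indices above $m$. It gives $w\le p_m$ satisfying [2] for the pair $(z_a,z_b)$.

Suppose $k,k'$ do not involve $z_a,z_b$. By [3],

$$w+t(k,k')\le(x+k,\ y+k',\ k+z_a,\ k'+z_b).$$

Delete the last two entries. One application of this step gives [2] for fresh pairs, and a second gives it for all pairs.

The difference of two solutions is determined by fresh masks, so it is zero. Symmetry follows. Taking $k=k'=0$ gives $w\le(x,y)$.

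For additivity, let $\xi'$ have value $x'$. Add [2] for $(\xi,\eta)$ at $(z_a+z_{a'},z_b)$ to [2] for $(\xi',\eta)$ at $(z_{a'},z_b)$. The sum is determined by $(x+x'+z_a,\ y+z_b,\ x'+z_{a'})$. Deleting the last entry gives [2] for $(\xi+\xi',\eta)$ at $(z_a,z_b)$.

Finally, take $\eta=\hat k$ and $w=\xi(k)$. The left side of [2] at $(z_a,z_b)$ is $\xi(k+z_b)+z_a(k+z_b)$, so [2] follows from [1]. ∎

**Lemma 2.3.4.** For multipliers $\xi,\eta$ on $B_n$ and $g\in B_n$, we have $\beta(\xi_g,\eta)=\beta(\xi,\eta_g)$.

**Proof**: Let $D(\xi,\eta,g)$ be the sum of the two sides. It is additive in $\xi$ and in $\eta$. By 2.3.3, it vanishes when either of them is $\hat k$ with $k\in B_n$. Hence, for fresh $a,b$,

$$D(\xi,\eta,g)=D(\xi+\hat z_a,\eta+\hat z_b,g)\le(x+z_a,\ y+z_b,\ g).$$

Deleting the masks gives $D(\xi,\eta,g)\le g$, for all multipliers on $B_n$. Now put

$$\psi(g,g')=\beta(\xi_g,\eta_{g'})+\beta(\xi,\eta_{gg'})+\beta(\xi_{gg'},\eta)+\beta(\xi_{g'},\eta_g).$$

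This equals $D(\xi,\eta_{g'},g)+D(\xi_{g'},\eta,g)$, so $g$ determines it. It is symmetric, so $g'$ determines it too. Thus $\psi(g,g')=0$ when $g$ and $g'$ are independent.

For any $g,g'$ and fresh $l$, additivity gives $\psi(g,g')=\psi(g,g'+z_l)+\psi(g,z_l)=0$. But $\psi(g,g)=D(\xi,\eta,g)$, because $g^2=g$. ∎

**Proof of Theorem 2.1.2**: Define $(\xi\eta)(g)=\beta(\xi,\eta_g)$. This product is biadditive. It is commutative by 2.3.4, and $\xi\hat k=\xi_k$ for $k$ in the domain of $\xi$.

*The product $\pi=\xi\eta$ is a multiplier.* Replacing $\eta$ by $\eta_g$, it suffices to check [1] for $g=1$. For fresh $a,b$, write $\pi=\pi'+\sigma$, where

$$\pi'=(\xi+\hat z_a)(\eta+\hat z_b),\qquad\sigma=\xi_{z_b}+\eta_{z_a}+\widehat{z_az_b}.$$

By 2.3.2, $\sigma$ is a multiplier. With $s=(x+z_a,y+z_b)$, we have $\pi'(1)\le s$ and $\pi'(g')\le(s,g')$. Therefore

$$\pi(g')+kg'\le(s,\ g',\ \sigma(1)+k)\le(s,\ g',\ \pi(1)+k),$$

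and we delete $s$.

*The product is associative.* The vector $\alpha=\beta(\xi\eta,\zeta)+\beta(\xi,\eta\zeta)$ is additive in each argument and is determined by their three values. By 2.3.3 and 2.3.4, it vanishes when any argument is $\hat k$ with $k$ in the common domain. So it is unchanged when fresh $\hat z_a,\hat z_b,\hat z_c$ are added to the arguments. It is then determined by three fresh masks, so $\alpha=0$. Replacing $\zeta$ by $\zeta_g$ gives $(\xi\eta)\zeta=\xi(\eta\zeta)$.

The multipliers thus form a commutative ring of characteristic 2 with unit $\hat1$. Its idempotents form a Boolean ring $\mathbb B$. Put $|\xi|=|\xi(1)|$. Properties 1 and 2 have been proved.

If $f,f'$ lie in one diagram, Beaver's identity holds in that diagram, so $\beta(\hat f,\hat f')=ff'$. Applying this to $f$ and $f'g$ gives $\hat f\hat f'=\widehat{ff'}$. This proves 3. ∎

## Section 2.4 A method of types

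Inside $h$, elements of $\mathbb B$ stand for their values. For $\xi\in\mathbb B$ and fresh $l$, put

$$\mu(\xi)=h(\xi z_l\,|\,\xi).$$

For a true block of bits, with entropy measured per letter, this is the expected fraction of ones.

The number does not depend on $l$. Indeed, given $\xi$, the elements $\xi z_l$, $\xi z_m$ and $\xi(z_l+z_m)$ are pairwise independent, and any two determine the third. It is also unchanged by conditioning on further elements for which $l$ is fresh.

**Lemma 2.4.1.** $\mu$ is a finitely additive probability on $\mathbb B$. For all $\xi,\eta$, we have $h(\xi\eta|\xi)\le\mu(\xi)$.

**Proof**: Let $\xi_1,\dots,\xi_k$ be disjoint with sum 1, and condition on all of them. Since $z_l=\sum_i\xi_iz_l$, we have $1\le\sum_i\mu(\xi_i)$.

For distinct fresh $l_i$, the element $\sum_i\xi_iz_{l_i}$ has entropy at most 1. It determines the independent elements $\xi_iz_{l_i}$, so $\sum_i\mu(\xi_i)\le1$. Thus the sum is 1 for every such partition, which gives additivity.

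Similarly, given $\xi$, the element $\xi\eta+(1+\xi)z_l$ determines its two independent summands. Hence $h(\xi\eta|\xi)+1-\mu(\xi)\le1$. ∎

A tuple $\theta$ of elements now has a *type*: the distribution that gives each bit pattern the $\mu$-measure of the corresponding atom. Write $H_\mu$ for Shannon entropy under types.

**Theorem 2.4.2.** (type bound): For all finite tuples $\theta,\theta'$ in $\mathbb B$,

$$h(\theta'|\theta)\le H_\mu(\theta'|\theta).$$

**Proof**: Let $\xi_t$ be the atom on which $(\theta,\theta')$ has pattern $t=(s,s')$. For each $s$, partition $\{0,1\}^k$ into nonempty sets $D_{(s,s')}$, one for each $s'$. Choose $f_t:\{0,1\}^K\to D_t$ with fibers of size at most $b_t=\lceil2^K/|D_t|\rceil$.

Fix $t$ and take $L$ disjoint fresh blocks of $K$ bits. Their $L$ images under $f_t$, together with $\lceil L\log b_t\rceil$ further Boolean functions, determine all $LK$ bits. Multiply everything by $\xi_t$ and condition on $(\theta,\theta')$. The bits then have entropy $LK\mu(\xi_t)$. By 2.4.1, each further function has entropy at most $\mu(\xi_t)$. So one of the blocks, call it $z^{(t)}$, satisfies

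$$h\big(\xi_tf_t(z^{(t)})\,\big|\,\theta,\theta'\big)\ge\mu(\xi_t)\,(K-\log b_t-1/L).$$

Use disjoint blocks for different $t$, and put $Z=\sum_t\xi_tf_t(z^{(t)})\in\mathbb B^k$. Then $\theta'$ is a Boolean function of $(\theta,Z)$. Given $(\theta,\theta')$, the tuple $Z$ determines its independent summands. Hence

$$k\ge h(Z|\theta)\ge h(\theta'|\theta)+\sum_t\mu(\xi_t)(K-\log b_t-1/L).$$

Letting $K,L\to\infty$ gives $h(\theta'|\theta)\le\sum_t\mu(\xi_t)\log(2^k/|D_t|)$. Now let $k\to\infty$, with $|D_{(s,s')}|/2^k$ tending to the conditional type of $s'$ given $s$. ∎

# Part 3 – From entropies to channels

## Section 3.1 Extracting a channel

Let a system contain a diagram of $X$, with values in $A$. Let $Y$ be a point such that $(X,Y)$ is independent of the supply. Put $r=2^\rho$ and read $J=(z_1,\dots,z_\rho)$ as a number in $\{1,\dots,r\}$. The *piece* $X_j$ equals $X$ when $J=j$, and is blank otherwise. The dependence among the pieces is measured by

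$$\tau=\sum_j h(X_j|Y,J)-h(X|Y)\ge0.$$

With $H_2$ the binary entropy function, put

$$\varepsilon(r,\tau)=2\tau+\sqrt\tau\,\log|A|+H_2\big(\min(\sqrt\tau,\tfrac12)\big)+\frac{|A|\log(r+1)}r.$$

This is concave and nondecreasing in $\tau$.

**Theorem 3.1.1.** There is a random variable $T$, obtained from $X$ through a finite channel, such that

$$|h(U|Y)-H(U|T)|\le\varepsilon(r,\tau)$$

for every function $U$ of $X$ and finitely many of $z_{\rho+1},z_{\rho+2},\dots$. In $H(U|T)$ the bits are independent of $(X,T)$.

**Proof**: *Copies.* Restrict the diagram to the first $N$ bits. For $j=1,\dots,r$ in turn, copy the diagram together with $Y$, sharing $Y$ and all functions of $(X_j,z_1,\dots,z_N)$. Call the new source $X^{(j)}$. Let $N\to\infty$ along a subsequence.

We obtain $r+1$ diagrams with a common supply, each having the same joint entropies with $Y$. For every $n\ge\rho$,

$$h\big(X^{(j)}\,\big|\,Y,X,X^{(1)},\dots,X^{(j-1)},z_1,\dots,z_n\big)=h(X|Y,J,X_j).$$

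Put $\theta=(X^{(1)},\dots,X^{(r)})$. By the chain rule, $\Theta=(Y,X,J,\theta)$ is independent of the bits after $z_\rho$. Since $(\theta,J)$ determines $X$,

$$h(\theta|Y,J)=h(X|Y)+\sum_j h(X|Y,J,X_j)=r\,h(X|Y)-\tau.\tag*{[4]}$$

Also $h(\theta|Y)\le r\,h(X|Y)$. So $I(\theta;J|Y)\le\tau$, that is,

$$h(J|\theta,Y)\ge\rho-\tau.\tag*{[5]}$$

*The channel.* Regard each diagram as a diagram of $(X,J)$ over the supply $z_{\rho+1},z_{\rho+2},\dots$, and apply 2.1.2. The shared points give the identity $X=X^{(J)}$ in $\mathbb B$.

Let $z$ be a tuple of $d$ bits after $z_\rho$. Consider the type of $(\theta,J,z)$. By 2.4.2, $H_\mu(z|\theta,J)\ge d$, so under $\mu$ the bits $z$ are fair and independent of $(\theta,J)$. By the definition of $\mu$ and of a diagram, $X$ has its original law. Let $T$ be $\theta$, viewed as a random variable under $\mu$.

Let $U$ be a function of $(X,z)$. By 2.4.2,

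$$h(U|\theta,Y)\le H_\mu(U|\theta),\qquad h(J,z|U,\theta,Y)\le H_\mu(J,z|U,\theta).$$

The left sides sum to $h(J,z|\theta,Y)\ge\rho+d-\tau$. The right sides sum to at most $\rho+d$. Hence

$$H_\mu(U|\theta)-\tau\le h(U|\theta,Y)\le H_\mu(U|\theta).\tag*{[6]}$$

*The copies add little to $Y$.* Under $\mu$, let $J'$ be uniform and independent of $\theta$. Given $\theta$, the law of $X^{(J')}$ is the empirical distribution of the $r$ letters of $\theta$. Counting the words with a given empirical distribution gives

$$H_\mu(\theta)\le r\,H_\mu(X^{(J')}|\theta)+|A|\log(r+1).$$

By [5] and 2.4.2, $H_\mu(J|\theta)\ge\rho-\tau$. By Pinsker's inequality, $J'$ can be coupled with $J$ so that they differ with probability at most $\sqrt\tau$. Fano's inequality then gives

$$H_\mu(X^{(J')}|\theta)\le H_\mu(X|\theta)+\sqrt\tau\,\log|A|+H_2\big(\min(\sqrt\tau,\tfrac12)\big).$$

By [4] and 2.4.2, $r\,h(X|Y)-\tau\le H_\mu(\theta)$. Combining these bounds with [6] for $U=X$ yields $I(X;\theta|Y)\le\varepsilon(r,\tau)$.

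Finally, $I(U;\theta|Y)\le I(X,z;\theta|Y)=I(X;\theta|Y)$. So [6] gives the claim. ∎

## Section 3.2 Completing the proof of Theorem 1.2.2

Suppose $F$ obeys all unconditional inequalities, and let $X$ have law $P$. The profile of $F$ on the Boolean functions of $X$ and the bits is a system containing a diagram of $X$. Since $F$ vanishes on point masses, $Y\le X$. Moreover $F(X|X_j,J)=(1-1/r)F(P)$, so

$$h(X_j|Y,J)=\frac{H(P)-F(P)}r=\frac{h(X|Y)}r.\tag*{[7]}$$

Thus $\tau=0$ for every $r$.

Take $P$ uniform. Let $T$ be given by 3.1.1, and call its channel $W_r$. We have

$$F(X|U)=H(X|U)-h(X,U|Y)+h(U|Y),$$

and $I(X;T|U)$ is given by the same formula with $T$ in place of $Y$. Hence $|F(X|U)-I(X;T|U)|\le2\varepsilon(r,0)$.

Let $Q$ be a distribution with dyadic entries. Let $U$ be blank with probability $Q(X)$, and equal to $X$ otherwise. A blank has probability $1/|A|$ and leaves the posterior $Q$. Every other value reveals $X$. Therefore

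$$|F(Q)-I(Q,W_r)|\le2|A|\,\varepsilon(r,0),$$

which tends to 0 as $r\to\infty$.

Represent $W_r$ by the law $\nu_r$ of the posterior $q$ of the uniform input. A subsequence converges weakly to a law $\nu$ with uniform barycenter. Define a channel by $W(dq|a)=|A|\,q(a)\,\nu(dq)$. Its mutual information is

$$I(Q,W)=|A|\int\sum_aQ(a)q(a)\log\frac{q(a)}{\sum_bQ(b)q(b)}\;\nu(dq),$$

and the same formula holds for $W_r$ with $\nu_r$. The integrand is continuous in $q$. So $F(Q)=I(Q,W)$ for dyadic $Q$. By 1.3.2, this holds for all $Q$. ∎

## Section 3.3 Single-letter bounds follow from unconditional inequalities

Let $X$ have any distribution on $A$, and let $U_1,\dots,U_k$ be functions of $X$. Consider the two forms

- (a) $\Lambda(Y)=\sum_i c_i\,I(Y;U_i)-I(Y;X)$, with all $c_i\ge0$;
- (b) $\Lambda(Y)=I(Y;U_1)-I(Y;U_2)$.

Let $\kappa$ be the supremum of $\Lambda(T)$ over random variables $T$ jointly distributed with $X$. It is classical that $\Lambda\le N\kappa$ for blocks of $N$ independent letters (14). Form (a) contains the information form of hypercontractivity (15). Form (b) underlies the "less noisy" comparison.

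**Theorem 3.3.1.** Let $\Lambda$ have form (a) or (b).

1. In every system containing a diagram of $X$, every point $Y$ satisfies $\Lambda(Y)\le\kappa$.
2. For every $\delta>0$ there are $n$ and an unconditional inequality $\Lambda(Y)\le\mathcal L$ of the following kind. Its variables, other than $Y$, are indexed by the Boolean functions of $(X,z_1,\dots,z_n)$. The form $\mathcal L$ is a linear combination of their joint entropies and does not involve $Y$. On the functions themselves, $\mathcal L<\kappa+\delta$.

**Proof of 1**: By the AK lemma we may assume $Y\le X$. Let $m,r$ be powers of 2. Use the first bits to form $J\in\{1,\dots,mr\}$, and hence $mr$ pieces.

Permuting the values of $J$ preserves the entropies of the diagram and fixes the functions of $X$. Averaging $h$ over these permutations, we may assume that it is symmetric in the pieces. Split the pieces into groups $G_1,\dots,G_m$ of size $r$. Write $U_G$ for the pieces of $U$ in $G$.

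*One group.* Let $Y'$ consist of $Y$ and of pieces of functions of $X$ lying outside a group $G$. Let $C$ be $J$ with the values in $G$ merged.

In the system $m\,h(\cdot|C)$, the points $[1_{J\in G}f]$ form a diagram of $X$. Its first $\log r$ bits give the position of $J$ in $G$, and its other bits are the unused ones. Its source and $Y'$ are determined by $(X,C)$, so they are jointly independent of its supply.

Let $\Lambda_G(Y')$ be $\Lambda$ with each $I(Y;U)$ replaced by $m\,I(Y';U_G|J)$. Theorem 3.1.1 gives

$$\Lambda_G(Y')\le\kappa+c\,\varepsilon(r,\tau),\qquad\tau=m\Big(\sum_{j\in G}h(X_j|Y',J)-h(X_G|Y',J)\Big),\tag*{[8]}$$

where $c$ is the sum of the absolute values of the coefficients of $\Lambda$.

*Making $\tau$ small.* This is the pinning argument of (16). Suppose $Y'_p$, for $p=0,\dots,K-1$, consists of a fixed part together with $X$ on $p$ further groups. Let $e(q)$ be $mr$ times the entropy of a new piece of $X$, given $J$, the fixed part, and $X$ on $q$ further pieces.

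By symmetry, $e$ is well defined. It is nonincreasing, with values in $[0,H(X)]$. The chain rule gives $\tau_p\le e(pr)-e(pr+r-1)$. So the average of $\tau_p$ is at most $H(X)/K$.

*Form (a).* Take $Y'_p=(Y,X_{G_1},\dots,X_{G_p})$, $G=G_{p+1}$ and $K=m$. The groups are independent given $J$. By the chain rule, the average of $m\,I(Y'_p;U_{G_{p+1}}|J)$ is at least $I(Y;U)$, with equality for $U=X$. Averaging [8] and using concavity gives

$$\Lambda(Y)\le\kappa+c\,\varepsilon(r,H(X)/m).$$

Let $m\to\infty$, and then $r\to\infty$.

*Form (b).* For $0\le p<K<i\le m$, take $G=G_i$ and let $Y'_{p,i}$ consist of:

- $Y$, and $X$ on groups $1,\dots,p$;
- $U_1$ on groups $K+1,\dots,i-1$;
- $U_2$ on groups $i+1,\dots,m$.

For fixed $p$, the differences $h((U_1)_{G_i}|Y'_{p,i},J)-h((U_2)_{G_i}|Y'_{p,i},J)$ telescope in $i$, as in Csiszár's sum identity (14). Their sum is the difference between the entropies of $U_1$ and $U_2$ on the last $m-K$ groups, given $Y$, $J$ and $X$ on the first $p$ groups. This is within $KH(X)/m$ of $h(U_1|Y)-h(U_2|Y)$.

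Averaging [8] over $p$ and $i$ therefore gives

$$\Lambda(Y)\le\kappa+c\,\varepsilon(r,H(X)/K)+O(K/m).$$

Let $m$, then $K$, then $r$ tend to infinity. ∎

**Proof of 2**: Let $g_n$ be the entropy vector of the Boolean functions of $(X,z_1,\dots,z_n)$. Let $\mathcal K_n$ be the convex cone of pairs $(g,\lambda)$ such that $g$ is a system on this index set, with an extension by a point $Y$ satisfying $\Lambda(Y)\ge\lambda$.

By the AK lemma we may always take $Y\le X$. This bounds the extension in terms of $g$, so $\mathcal K_n$ is closed. If $(g_n,\kappa+\delta)$ belonged to $\mathcal K_n$ for all $n$, a diagonal limit would contradict 1.

So for some $n$, a linear form $\mathcal L(g)-\gamma\lambda$ is nonnegative on $\mathcal K_n$ and negative at $(g_n,\kappa+\delta)$. Since $(g_n,0)\in\mathcal K_n$ and $\kappa\ge0$, we have $\gamma>0$. Divide by $\gamma$. ∎

Thus the bound $N(\kappa+\delta)+o(N)$ holds for any random variables whose joint entropies are $Ng_n+o(N)$. They need not be blocks of independent letters.

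Bounds with a Markov hypothesis are covered as well. For $X=(U,V)$ and $\lambda>\eta\ge0$, the expression

$$I(Y;V)-\eta I(Y;U)-\lambda I(Y;V|U)$$

is a positive multiple of a form (a). As $\lambda\to\infty$, its single-letter constant decreases to the supremum over Markov chains $T-U-V$. This follows by compactness, since $T$ may be restricted to $|A|$ values (14). Sharp strong data processing inequalities and the supporting lines of Mrs. Gerber's lemma are obtained in this way, up to any additive $\delta>0$ per letter.

## Section 3.4 Discussion

1. *The two classes differ.* On two letters, partition entropies are multiples of $H_2$. A binary symmetric channel with crossover probability in $(0,\frac12)$ gives a nonzero entropy with finite slope at the endpoints. It therefore obeys all unconditional inequalities and violates a conditional one. So the theorems that single out Sattath's structures include essentially conditional ones, in the sense of (8).

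2. *Quadratic entropy fails at every scale.* On two letters, let a channel have output densities $w_0,w_1$. Then $-F''(p)$ is a positive multiple of $\int(w_1-w_0)^2/(pw_1+(1-p)w_0)$, which is zero or strictly convex in $p$. Hence every nonzero quadratic entropy $\sum_{a,b}P(a)P(b)D(a,b)$, with $D$ a distance, violates an unconditional inequality.

3. *The entropy on the line is forced.* Let $a_1<\dots<a_n$ lie in $[0,1]$. Suppose $F$ obeys all conditional inequalities and equals $|a-b|\,H_2(p)$ on each pair of letters $a,b$. By 1.2.3, $F=H_S$, and the partitions separating $a$ from $b$ have mass $|a-b|$. Since $a_n-a_1=\sum_i(a_{i+1}-a_i)$, each partition of positive mass separates at most one consecutive pair. So $F$ is the entropy $H_R$ of (1), Part 3.

4. *Quantum ensembles.* Quantum entropies can violate classical inequalities (19), (20). The Holevo information of a finite family of states on a finite-dimensional space is a candidate entropy. By 1.2.2, it obeys all unconditional inequalities exactly when some classical channel has the same mutual information for every input distribution.

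The proof of 3.3.1 gives no explicit bound on $n$. We also do not know whether every linear inequality valid for memoryless blocks follows from unconditional ones in the same way.

# Appendix

The remaining half of Theorem 1.2.3 uses an exact counterpart of Part 2. Here $\equiv$ relates random variables that determine each other.

**Lemma A.1.** Let $n\ge3$. Let $R_f$ be random variables indexed by the Boolean functions of the bits $z_1,\dots,z_n,u,v,a,b,c$. Suppose they satisfy every conditional independence that holds for those functions of independent fair bits. Then there are $N\ge0$ and independent uniform $y_1,\dots,y_{n-1}\in\mathbb F_2^N$ such that $R_f\equiv f(y_1,\dots,y_{n-1})$ for every function $f$ of $z_1,\dots,z_{n-1}$. Here $f$ is applied coordinatewise.

**Proof**: We use (11), Propositions 5 and 6, which state the following. Take seven variables indexed by the nonempty subsets of $\{a,b,c\}$. Suppose the three singletons are independent. Suppose that, for disjoint nonempty $I,J$, the variables indexed by $I,J,I\cup J$ are pairwise independent and any two determine the third. Then the variables can be relabelled as the subset sums of independent uniform elements $x_a,x_b,x_c$ of a finite abelian group $V$.

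In our case $x_a+x_c$ is also a function of $(x_a+x_b,x_b+x_c)$. Comparing $(t,-t,t)$ with $(0,0,0)$ shows that $V$ has exponent 2.

*Addition.* Let $\omega$ be the tuple of all $R_f$ with $f$ not involving $a,b,c$, and fix a value $\omega_0$. For such $f$, write $R_{f+a}=G(\omega,x_a)$ and $R_{f+b}=G'(\omega,x_b)$.

Each $G(\omega,\cdot)$ is injective. It maps onto the support of $R_{f+a}$, because $R_{f+a}$ is independent of $\omega$. Given $x_a+x_b$, the variables $R_{f+a}$ and $R_{f+b}$ determine each other. So, for every $t$,

$$G(\omega,s)=G(\omega',s')\iff G'(\omega,s+t)=G'(\omega',s'+t).$$

The relation on the left is therefore invariant under translating both $s$ and $s'$.

Define $f^*$ by $G(\omega,0)=G(\omega_0,f^*(\omega))$. Then $R_{f+a}\equiv f^*+x_a$, and likewise for $b$ and $c$. Since $(R_f,x_a)\equiv(f^*,x_a)$ and $x_a$ is independent of $\omega$, we get $R_f\equiv f^*$.

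The sum $x_a+x_b+x_c$ is a function of $(f^*+x_a,\ g^*+x_b,\ (f+g)^*+x_c)$. Setting these three to zero shows that $f^*+g^*+(f+g)^*$ is constant. It vanishes at $\omega_0$, so $f\mapsto f^*$ is additive.

The variables $x_i=z_i^*$, $x_u=u^*$ and $x_v=v^*$ are independent and determine $\omega$. They are uniform, because adding $x_a$ to any of them gives a variable independent of $x_a$. So $\omega$ ranges over $V^{n+2}$, with $\omega_0=0$.

*Multiplication.* We use an elementary fact: if $\varphi(s)+\psi(t)$ depends only on $s+t$, then $\varphi$ and $\psi$ are affine with the same linear part.

Let $f$ be a function of $z_1,\dots,z_n$. The sum $(fu)^*+(fv)^*$ depends only on $(f^*,x_u+x_v)$. So $(fu)^*$ is affine in $x_u$ and $(fv)^*$ is affine in $x_v$. Their common linear part $L_f\in\mathrm{End}(V)$ depends only on $f^*$.

Clearly $L_1$ is the identity and $L_{f+g}=L_f+L_g$. Since $f(gu+v)$ is a function of $(f,gu+v)$, for fixed $x_1,\dots,x_n$ the expression $L_{fg}x_u+L_fx_v$ depends only on $L_gx_u+x_v$. Taking $x_v=L_gx_u$ gives $L_{fg}=L_fL_g$.

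The operator $L_{z_i}+L_{z_j}$ depends only on $x_i+x_j$. Hence $L_{z_i}=M(x_i)+E_i$, for one additive map $M$ and constants $E_i$. These are commuting idempotents for all values of the $x_i$. It follows that all $M(t)$ and $E_i$ are commuting idempotents.

Choose a basis of $V\cong\mathbb F_2^N$ in which they are diagonal, with diagonals $\lambda(t)$ and $\epsilon_i$. Put $y_i=\lambda(x_i)+\epsilon_i$. Then $L_f$ has diagonal $f(y)$.

*The linear map $\lambda$ is bijective.* For $i\ne j$, the elementary fact, applied to $z_iz_j+z_iu$, shows that $(z_iz_j)^*$ is affine in $x_j$ with linear part $L_{z_i}$. The same holds with $i,j$ exchanged. So at $x_i=x_j=t$ it equals $(E_i+E_j+M(t))t$.

Now $(z_1+z_2)(z_1+z_3)=z_1+z_1z_2+z_1z_3+z_2z_3$. Its image under $*$ has the same value at $(t,t,t)$ as at $0$. This reads $t+M(t)t=0$, so $\lambda$ is injective and hence bijective.

Finally, let $f$ not involve $z_n$. The diagonal $f(y)+y_n$ of $L_{f+z_n}$ depends only on $f^*+x_n$. Taking $x_n=f^*$ shows that $f(y)+\lambda(f^*)$ is constant. Thus $R_f\equiv f^*\equiv f(y)$. ∎

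**Proof of "only if" in Theorem 1.2.3**: Let $X$ have a law $P$ on $A$ whose entries are all powers of $\frac12$, and let $\gamma$ be the least entry. Fix finitely many distributions $Q$ with dyadic entries. Let $U_Q$ be blank with probability $\gamma Q(X)/P(X)$, and equal to $X$ otherwise. Then $F(X|U_Q)=\gamma F(Q)$.

Realize $X$, the $U_Q$ and an independent fair bit $J$ as functions of $n-1$ fair bits. Let $h$ be the profile of $F$ on the Boolean functions of these and six more bits. Let $\Sigma$ be the list of all conditional independences satisfied by $h$.

Since $F$ obeys every inequality with hypotheses $\Sigma$, the profile $h$ lies in the closed convex cone generated by the entropy vectors of the solutions of $\Sigma$. The list includes $Y\le X$. By [7] with $r=2$, it also includes $I(X_1;X_2|Y,J)=0$.

Take a solution of $\Sigma$. By A.1, $X$ becomes a block $\mathbf X=(X(1),\dots,X(N))$ of independent letters with law $P$. Each $U=U_Q$ becomes the corresponding memoryless output $\mathbf U$. The bit $J$ becomes an independent uniform subset of the positions, and $Y$ is a function of $\mathbf X$.

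The last independence says that, given $Y$, every set of letters is independent of its complement. So the letters are independent given $Y$, and so are the pairs $(X(i),U(i))$. Write $\mathbf X_{-i}$ for the letters other than the $i$-th. Then

$$\begin{aligned}H(Y|\mathbf U)&=H(\mathbf X|\mathbf U)-H(\mathbf X|\mathbf U,Y)\\&=\sum_i\Big(H(X|U)-H\big(X(i)\,\big|\,U(i),Y,\mathbf X_{-i}\big)\Big).\end{aligned}$$

When $\mathbf X_{-i}$ is fixed, $Y$ is a function of $X(i)$ and so defines a partition $s$ of $A$. The $i$-th term is the expectation of $H(s(X)|U)$. Let $\hat S$ be the law of $s$ for uniform $i$ and random $\mathbf X_{-i}$. It does not depend on $Q$. In this solution,

$$H(J)=N,\qquad H(Y|\mathbf U_Q)=N\gamma H_S(Q).$$

If $N=0$, all these quantities vanish.

The vectors $t\,\big(1,(\gamma H_S(Q))_Q\big)$, with $t\ge0$ and $\hat S$ a probability on partitions, form a finitely generated cone, which is therefore closed. So this cone contains the corresponding vector for $h$, namely $\big(1,(\gamma F(Q))_Q\big)$.

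Thus some $H_S$ agrees with $F$ at the chosen $Q$. The set of probabilities $\hat S$ is compact, so a single $\hat S$ works for all dyadic $Q$. By 1.3.2, it works for all $Q$. ∎
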